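# SHARP LIMITS ON THE OPTIMALITY OF SOBOLEV DUALS IN SIGMA-DELTA QUANTIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case error bound for $r$th order Sigma-Delta ($\Sigma\Delta$) quantization is a norm $T_r$ of the dual frame used for reconstruction. We determine how far the Sobolev dual can be from minimizing it. For unit-norm tight frames of $N=\lambda d$ vectors in $\mathbb R^d$, the loss is at most of order $\min\{\lambda^r,\sqrt d\,\lambda^{r/(2r+1)}\}$. This order is attained whenever $\lambda$ is a multiple of an integer depending only on $r$. For the greedy multi-bit scheme in fixed dimension, we construct unit-norm tight frames on which Sobolev dual reconstruction fails to converge to almost every signal, while a weighted dual has uniform error $\mathcal O(N^{-r/(2r+1)})$. The weighted dual always minimizes $T_r$ within a factor $\sqrt{\pi/2}$. When the dimension is part of the input, finding a dual within any smaller constant factor is NP-hard, even for repetition frames with signs and reordering.

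## 1. Introduction

A redundant frame has many duals. All of them recover a signal from its exact coefficients, but they respond very differently to quantization. Choosing the dual is therefore a basic part of designing a digital-to-analog converter.

The approximation theory of $\Sigma\Delta$ quantization was developed for bandlimited functions by Daubechies and DeVore [8], and for finite frames in [2, 5]. Blum, Lammers, Powell and Yılmaz [4] then introduced the Sobolev dual $F_{\rm Sob}$. They proved that it gives error $\mathcal O(N^{-r})$ for stable $r$th order schemes on frames sampled from a piecewise smooth path. Sobolev duals have since become a standard decoder for other frames as well, e.g., [11, 14].

Stability bounds the state of a $\Sigma\Delta$ scheme in $\ell^\infty$. The resulting error bound for a dual $F$ is an $\ell^\infty\to\ell^2$ operator norm $T_r(F)$. Theorem 4.3 of [4] asserts that $F_{\rm Sob}$ minimizes $T_r$, along with the corresponding operator and Frobenius norms. The last two assertions are correct, and they are the only ones used later in [4]. The first is not. For the frame $E=[1\ \ 1]$ one has $T_1(F_{\rm Sob})=3/5$, whereas $T_1([\frac12\ \ \frac12])=1/2$.

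The failure of exact minimality is not claimed as new. Chou and Güntürk [7, Section 2.2] use this very frame to improve on the usual Sobolev dual estimate. They identify the minimization of the $\ell^\infty\to\ell^2$ norm over all duals as the natural problem, and note that they have no analytical solution. It is also known that least squares can be suboptimal under bounded noise, e.g., [1]. These works do not determine how much the Sobolev dual loses, whether actual schemes suffer that loss, or how well an efficiently computable dual can do.

**Overview.** We answer these three questions. Let $\lambda=N/d$.

Theorem 4.1 shows that the largest loss over unit-norm tight frames has order
$$\Lambda(N,d)=\min\{\lambda^r,\ \sqrt d\,\lambda^{r/(2r+1)}\},$$
provided that $\lambda$ is a multiple of an integer depending on $r$. In high dimension this is the entire gain of $r$th order noise shaping. For every stable scheme whose alphabet omits zero, including every stable scheme with alphabet $\{\pm1\}$, the loss occurs in the actual worst case error on a suitable frame.

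In fixed dimension, Theorem 5.1 shows that for the greedy multi-bit scheme the failure can affect almost every signal. Theorem 5.2 shows that in general no dual has all the minimality properties asserted in [4]. For unit-norm tight frames in fixed dimension, the sharp price of controlling both $T_r$ and the white noise root mean squared error has order $N^{r/(4r+1)}$.

A standard semidefinite relaxation gives a weighted Sobolev dual that minimizes $T_r$ within a factor $\sqrt{\pi/2}$. Theorem 6.1 shows that no polynomial time construction achieves a smaller constant in all dimensions, unless P = NP. Hardness of *evaluating* the $\ell^\infty\to\ell^2$ norm is known [6, 3], and we use it. It does not by itself give hardness of *finding* a good dual: the norm may be hard to evaluate for a basis, which has only one dual.

Section 2 fixes notation, and Section 3 treats weighted duals. Sections 4, 5 and 6 concern worst case error, mean squared error and computation, respectively. The Appendix contains a frame construction needed in Section 6.

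## 2. Finite frames and Sigma-Delta quantization

Fix an integer $r\ge1$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$, unless stated otherwise. The Euclidean norm is $\|\cdot\|$, and $b_1,\dots,b_d$ is the standard basis of $\mathbb R^d$.

A *frame* is a $d\times N$ matrix $E$ of rank $d$, with columns $e_n$. A *dual* of $E$ is a matrix $F$ with $FE^*=I$. The frame is *unit-norm tight* if all $\|e_n\|=1$ and $EE^*=\lambda I$. A *signed repetition frame* is a unit-norm tight frame whose vectors lie in $\{\pm b_1,\dots,\pm b_d\}$, in any order.

For a matrix $H$ with $N$ columns, let $t(H)=\max\{\|Hu\|:\|u\|_\infty\le1\}$. Then
$$\|H\|_{op}\le t(H)\le\sqrt N\,\|H\|_{op}.\tag{2.1}$$

Sequences are extended by zero to indices $n\le0$. Let $Z$ be the shift $(Zy)_n=y_{n-1}$ on $\mathbb R^N$. As in [4], define $D$ by $D^*=I-Z$, so that $D^*$ is the backward difference $\Delta$.

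An *$r$th order $\Sigma\Delta$ scheme* with finite alphabet $\mathcal A$ is a deterministic recursion that maps the coefficients $x_n=\langle x,e_n\rangle$ to outputs $q_n\in\mathcal A$ and states $u_n$ with
$$\Delta^ru_n=x_n-q_n.$$
We write $q(x)$ for the output vector. The scheme is *stable*, with constants $\eta,C>0$, if $\max_n|x_n|\le\eta$ implies $\|u\|_\infty\le C$ for every $N$.

Throughout, we put
$$G=ED^{-r},\qquad H=F(D^*)^r.$$
The columns $g_n$ of $G$ are the $r$-fold partial sums of the $e_n$. The matrix $F$ is dual to $E$ exactly when $H$ is dual to $G$, and then
$$x-Fq(x)=Hu.\tag{2.2}$$

**Definition 2.1.** Following [4], set $T_r(F)=t(H)$, $\|F\|_{r,op}=\|H\|_{op}$ and $\|F\|_{r,\mathcal F}=\|H\|_{\mathcal F}$, where $\mathcal F$ denotes the Frobenius norm. The *Sobolev dual* $F_{\rm Sob}$ corresponds to $H_{\rm Sob}=(GG^*)^{-1}G$. We also set
$$\tau_r(E)=\min_{FE^*=I}T_r(F),\qquad \tau_0(G)=\min_{HG^*=I}t(H),$$
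so that $\tau_r(E)=\tau_0(G)$.

For any dual $H$ of $G$, one obtains $H_{\rm Sob}$ by composing $H$ with the orthogonal projection onto the range of $G^*$. Hence $F_{\rm Sob}$ minimizes $\|\cdot\|_{r,op}$ and $\|\cdot\|_{r,\mathcal F}$. This argument does not apply to $T_r$, because the projection need not be a contraction on $\ell^\infty$.

If $E$ is unit-norm tight, then $\|G^*x\|\ge2^{-r}\sqrt\lambda\|x\|$, and so
$$\|F_{\rm Sob}\|_{r,op}\le2^r\lambda^{-1/2},\qquad T_r(F_{\rm Sob})\le2^r\sqrt d.\tag{2.3}$$
For any frame and any $b\ne0$, pairing $H_{\rm Sob}u$ with $GG^*b$ gives
$$\|H_{\rm Sob}u\|\ge\frac{\langle u,G^*b\rangle}{\|GG^*b\|},\qquad T_r(F_{\rm Sob})\ge\frac{\|G^*b\|_1}{\|GG^*b\|}.\tag{2.4}$$

**Example 2.2. The greedy scheme.** Let $\mathcal A=\{\pm(k-\frac12)\delta:1\le k\le K\}$, where $K\delta\ge\eta+2^{r-1}\delta$. Choose $q_n\in\mathcal A$ nearest to
$$x_n-\sum_{j=1}^r(-1)^j\binom rju_{n-j}.$$
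If all $|x_n|\le\eta$, induction gives $|u_n|\le\delta/2$. Moreover,
$$\langle x,g_n\rangle-u_n=((D^*)^{-r}q)_n\in\theta_n+\delta\mathbb Z,\tag{2.5}$$
where $\theta_n$ is $0$ if $\binom{n+r-1}r$ is even and $\delta/2$ otherwise. This description of the scheme as rounding of integrated coefficients is classical, cf. [18]. The sequence $\theta_n$ has period $2^r$, since $(1+z)^{2^r}\equiv1+z^{2^r}\pmod 2$ and $r<2^r$.

## 3. Weighted Sobolev dual frames

This section describes the dual against which $F_{\rm Sob}$ will be compared.

**Definition 3.1.** Choose a nonnegative diagonal matrix $W$ of trace one that maximizes the smallest eigenvalue of $GWG^*$. Call the maximum $\mu$, and note that $\mu>0$. The *weighted Sobolev dual* is
$$F_W=(GWG^*)^{-1}GW(D^*)^{-r}.$$

This is a $V$-dual in the sense of [7], and its weights form an E-optimal design [16]. Duals based on randomly selected columns of $G$ appear in [12]. Part (i) below is an instance of the $\pi/2$ theorem of Grothendieck and Nesterov [15]; see [13] for semidefinite design of linear estimators. We include its short proof.

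**Proposition 3.2.** *Let $E$ be a frame.*

(i) *One has $\sqrt{2/\pi}\,\mu^{-1/2}\le\tau_r(E)\le T_r(F_W)\le\mu^{-1/2}$.*

(ii) *If all $\|e_n\|\le1$, then $\tau_r(E)\gtrsim\sqrt d\,\lambda^{-r}$.*

*Proof.* (i) The matrix $(GWG^*)^{-1}GW^{1/2}$ has operator norm $\mu^{-1/2}$, and $\|W^{1/2}u\|\le\|u\|_\infty$. This gives the upper bound.

By the minimax theorem,
$$\mu=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_n\,\langle Xg_n,g_n\rangle.\tag{3.1}$$
Let $X$ be a minimizer, and let $\xi$ be a centered Gaussian vector with covariance $X$. Define
$$y_n=\mu^{-1/2}\langle Xg_n,g_n\rangle^{1/2}\operatorname{sign}\langle\xi,g_n\rangle.$$
Then $|y_n|\le1$ and $\mathbb E[y_n\xi]=\sqrt{2/(\pi\mu)}\,Xg_n$. Since $\mathbb E\|\xi\|\le1$, every dual $H$ of $G$ satisfies
$$t(H)\ge\mathbb E\langle Hy,\xi\rangle=\sqrt{2/(\pi\mu)}\,\operatorname{tr}(XGH^*)=\sqrt{2/(\pi\mu)}.$$

(ii) Put $m=\lceil2r\lambda\rceil$. There are at most $d/2$ vectors $g_{jm-i}$ with $1\le j\le N/m$ and $0\le i<r$. Let $\Pi$ project onto their orthogonal complement.

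The sequence $\Pi g_n$ vanishes at the $r$ consecutive indices ending at each multiple of $m$, and $\|\Delta^r\Pi g_n\|\le1$. Summing $r$ times gives $\|\Pi g_n\|\le m^r$. Taking $X=\Pi/\operatorname{tr}\Pi$ in (3.1) yields $\mu\le2m^{2r}/d$. Now apply (i). $\square$

For the greedy scheme, $\tau_r(E)$ also limits the actual error of every decoder, linear or not.

**Proposition 3.3.** *Suppose that all $\|e_n\|\le1$, and use the greedy scheme. Every map $\Psi:\mathcal A^N\to\mathbb R^d$ satisfies*
$$\sup_{\|x\|\le\eta}\|x-\Psi(q(x))\|\ge\min\Big\{\frac\eta2,\ \frac{\delta\,\tau_r(E)}{4\sqrt d}\Big\}.$$

*Proof.* Let $v$ be a unit vector with $\langle v,g_n\rangle\neq0$ whenever $g_n\ne0$. Put $s_0=\min\{\eta,\delta/(2\|G^*v\|_\infty)\}$. We show by induction on $n$ that $q_n(sv)$ is constant for $0<s<s_0$.

If $g_n\ne0$, then (2.5) forces $((D^*)^{-r}q)_n=\theta_n\operatorname{sign}\langle v,g_n\rangle$, which determines $q_n$ from the earlier outputs. If $g_n=0$, the number being rounded is $u_n+q_n$, and by (2.5) it depends only on the earlier outputs.

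Thus $\Psi$ has worst case error at least $s_0/2$. By continuity of $s_0$ in $v$, this bound holds for every unit vector $v$. Take $v$ to be a top eigenvector of a minimizer $X$ in (3.1). Then $X\succeq vv^*/d$, so $\|G^*v\|_\infty\le\sqrt{d\mu}\le\sqrt d/\tau_r(E)$. $\square$

## 4. Worst case error with Sobolev duals

We now state the main result.

**Theorem 4.1.** *There is an integer $M=M(r)$ such that the following hold for every $d\ge1$.*

(i) *Every unit-norm tight frame of $N$ vectors in $\mathbb R^d$ satisfies*
$$T_r(F_{\rm Sob})\lesssim\min\big\{\sqrt d,\ \sqrt N\,\tau_r(E)^{1+\frac1{2r}}\big\}\lesssim\Lambda(N,d)\,\tau_r(E).\tag{4.1}$$

(ii) *Let $N$ be a multiple of $2Md$. Consider any $r$th order scheme that is stable with constants $\eta,C$ and has $a=\min_{q\in\mathcal A}|q|>0$. There is a unit-norm tight frame of $N$ vectors in $\mathbb R^d$ with*
$$T_r(F_{\rm Sob})\gtrsim\sqrt d,\qquad\tau_r(E)\lesssim\frac{\sqrt d}{\Lambda(N,d)},\tag{4.2}$$
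*for which the actual reconstruction errors satisfy*
$$\|F_{\rm Sob}\,q(0)\|\gtrsim a\sqrt d,\qquad\sup_{\|x\|\le\eta}\|x-F_Wq(x)\|\lesssim\frac{C\sqrt d}{\Lambda(N,d)}.\tag{4.3}$$

The upper bound rests on the next lemma. It is a dual form of a Gagliardo–Nirenberg interpolation inequality, and the proof uses the familiar device of averaging $r$th differences.

**Lemma 4.2.** *If all $\|e_n\|\le1$ and $\tau=\tau_r(E)$, then $E$ has a dual $F'$ with*
$$T_r(F')\le2^{r+1}\tau,\qquad\|F'\|_{r,op}\le2^{r+2}\tau^{1+\frac1{2r}}.$$

*Proof.* Choose a dual $H$ of $G$ with $t(H)=\tau$. If $\tau>1/2$, this dual suffices by (2.1). Otherwise let $S=\lfloor(2\tau)^{-1/r}\rfloor$ and
$$\Phi=I-\frac1S\sum_{s=1}^S(I-Z^s)^r=\sum_{j=1}^r(-1)^{j+1}\binom rj\frac1S\sum_{s=1}^SZ^{js}.$$
Each row of $\sum_sZ^{js}$ has at most $S$ nonzero entries, all equal to one. Therefore
$$\|\Phi y\|_\infty\le2^r\min\{\|y\|_\infty,\ S^{-1/2}\|y\|\}.\tag{4.4}$$

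Since $(I-Z^s)^rG^*=(I+Z+\dots+Z^{s-1})^rE^*$, we also have $\|(I-\Phi)G^*x\|_\infty\le S^r\|x\|$. Hence
$$\|I-H\Phi G^*\|_{op}\le\tau S^r\le\tfrac12.$$
It follows that $H'=(H\Phi G^*)^{-1}H\Phi$ is a dual of $G$. By (4.4), $t(H')\le2^{r+1}\tau$ and $\|H'\|_{op}\le2^{r+1}\tau S^{-1/2}$. Finally, use $S\ge\frac12(2\tau)^{-1/r}$. $\square$

Our frames will be assembled from blocks whose $r$-fold sums return to zero. We identify a finite sequence with its generating polynomial, and write $[m]=1+z+\dots+z^{m-1}$.

A *word* is a finite sequence of signs $\pm1$. A word $p$ is *closed* if $(1-z)^r$ divides $p$. Its *profile* is $\hat p=p/(1-z)^r$, padded with zeros to the length of $p$. If $E$ is a concatenation of blocks $pv$, with $p$ closed and $v\in\mathbb R^d$, then $G$ is the concatenation of the blocks $\hat pv$.

The Prouhet–Thue–Morse construction gives a closed word $P_L$ of length $2^rL$ with profile $B_L$:
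$$P_L=[L]\prod_{i=0}^{r-1}(1-z^{2^iL}),\qquad B_L=[L]\prod_{i=0}^{r-1}[2^iL].$$
Put $c_r=2^{r(r-1)/2}$. The entries of $B_L$ lie in $[0,c_rL^r]$ and have sum $c_rL^{r+1}$. Thus
$$2^{-r}c_rL^r\le\|B_L\|_\infty\le c_rL^r,\qquad\|B_L\|^2\asymp L^{2r+1}.\tag{4.5}$$

To handle arbitrary schemes, we need closed words that correlate with a prescribed state sequence.

**Lemma 4.3.** *There is a multiple $M=M(r)$ of $2^r$ with the following property. For each $y=(y_0,\dots,y_{M-1})$, some closed word $p$ of length $M$ satisfies $\langle\hat p,y\rangle\gtrsim|\Delta^ry_r|$.*

*Proof.* For $j=2,3$, let $\alpha_j=\prod_{i=0}^{r-1}(1-z^{j^i})$. Both polynomials have coefficients in $\{0,\pm1\}$. The quotients $\hat\alpha_j=\alpha_j/(1-z)^r=\prod_i[j^i]$ have no common root. Hence
$$(1-z)^r=f_2\hat\alpha_2+f_3\hat\alpha_3$$
for some real polynomials $f_2,f_3$. Choose $m$ larger than the degrees of $f_2\alpha_2$ and $f_3\alpha_3$, and set $M=2^rm$.

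Let $\gamma=z^l\alpha_j$ have degree less than $m$. Replacing its zero coefficients by ones gives a word $p_0$ of length $m$. Then $p=p_0\prod_{i=0}^{r-1}(1-z^{2^im})$ is a closed word of length $M$ that begins with $p_0$. Consequently $p-2\gamma$ is also a closed word.

So $z^l\hat\alpha_j$ lies in the span of the profiles of closed words of length $M$. Therefore $(1-z)^r$ is a fixed linear combination of these profiles. Its inner product with $y$ is $\pm\Delta^ry_r$, so some profile satisfies $|\langle\hat p,y\rangle|\gtrsim|\Delta^ry_r|$. Replace $p$ by $-p$ if necessary. $\square$

*Proof of Theorem 4.1.* (i) Write $\tau=\tau_r(E)$. The first inequality follows from (2.1), (2.3), Lemma 4.2 and the minimality of $\|F_{\rm Sob}\|_{r,op}$.

For the second, Proposition 3.2(ii) gives $\sqrt d/\tau\lesssim\lambda^r$. If $\tau\ge\lambda^{-r/(2r+1)}$, then also $\sqrt d/\tau\le\sqrt d\,\lambda^{r/(2r+1)}$. Otherwise $\sqrt N\tau^{1/(2r)}\le\sqrt d\,\lambda^{r/(2r+1)}$.

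(ii) Take $M$ from Lemma 4.3. Write $N=2Mkd$, and put
$$J=2^{-r}Mk\asymp\lambda,\qquad L=\lfloor J^{1/(2r+1)}\rfloor.$$
Choose an orthonormal basis $v_1,\dots,v_d$ with $\langle v_i,b_1\rangle=d^{-1/2}$ for all $i$. The frame consists of the following blocks:

- (a) for each $i$, a total of $k$ blocks $pv_i$, where the $p$ are closed words of length $M$;
- (b) one block $\pm P_Lb_1$ and $J-L$ blocks $\pm P_1b_1$;
- (c) for each $i\ge2$, one block $P_Jb_i$.

The words in (a) and the signs in (b) will be chosen below. Up to sign, (a) contains each $v_i$ exactly $Mk$ times, while (b) and (c) together contain each $b_i$ exactly $Mk$ times. The frame is therefore unit-norm tight.

Among the columns of $G$ are $\pm\|B_L\|_\infty b_1$ and $\|B_J\|_\infty b_i$ for $i\ge2$. The dual of $G$ supported on these $d$ columns shows that
$$\tau_r(E)\lesssim L^{-r}+\sqrt d\,J^{-r}\asymp\sqrt d/\Lambda(N,d).$$
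Together with (2.2) and Proposition 3.2(i), this proves both upper bounds in (ii).

The blocks in (a) contribute $\sum_i a_iv_iv_i^*$ to $GG^*$, with $0\le a_i\lesssim k$. The other blocks contribute a diagonal matrix whose first entry is $\|B_L\|^2+(J-L)\|B_1\|^2\lesssim J$. Hence
$$\|GG^*b_1\|\lesssim\lambda.\tag{4.6}$$
Every profile begins with $\pm1$, so the blocks in (a) give $\|G^*b_1\|_1\ge k\sqrt d$. Now (2.4) completes the proof of (4.2).

Finally, let $u$ be the state sequence produced by the zero input. It does not depend on the frame, and $|\Delta^ru_n|=|q_n|\ge a$ for all $n$. Choose each word in (a) by applying Lemma 4.3 to the corresponding segment of $u$. Choose the signs in (b) so that those blocks contribute nonnegatively to $\langle u,G^*b_1\rangle$. Then
$$\langle u,G^*b_1\rangle\gtrsim kd\cdot d^{-1/2}a\asymp a\lambda\sqrt d.$$
By (2.2), (2.4) and (4.6), $\|F_{\rm Sob}q(0)\|\gtrsim a\sqrt d$. $\square$

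If $d\ge\lambda^{2r}$, then $\Lambda=\lambda^r$. On the frames just constructed, the Sobolev dual then gains nothing from redundancy, while $T_r(F_W)$ has the smallest order possible for any unit-norm frame.

There is also a positive consequence. For unit-norm tight frames in fixed dimension, (4.1) shows that $T_r(F_{\rm Sob})=\mathcal O(N^{-r})$ whenever any choice of duals achieves this rate. The constant, however, can be far from optimal.

**Example 4.4. Frame paths.** In the construction above, take each word in (a) to be a concatenation of copies of $P_1$. Then repeat every frame vector $m$ times consecutively. As $m$ varies, the resulting frames of size $mN$ are uniform samples of one piecewise constant frame path, of the kind allowed in [4, Theorem 5.4].

Repetition replaces each $P_l$ by $P_{lm}$. Thus $\|G^*b_1\|_1\gtrsim\lambda\sqrt d\,m^{r+1}$ and $\|GG^*b_1\|\lesssim\lambda m^{2r+1}$, where $\lambda$ is the original redundancy. The same proof gives
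$$T_r(F_{\rm Sob})\gtrsim\sqrt d\,m^{-r},\qquad\tau_r\lesssim\sqrt d\,m^{-r}/\Lambda(N,d).$$
So an arbitrarily large loss can persist along a fixed path. For fixed $d$, these frames attain the first inequality in (4.1), up to a constant, for all $m$ and $N$.

**Example 4.5. A chirp frame.** A loss of nearly maximal order also occurs without any block structure. Let $r=1$ and $N=L^3$, with $L$ large. Identify $\mathbb R^2$ with $\mathbb C$, and set
$$e_n=\exp\big(i(n/L)^{3/2}\big),\qquad1\le n\le N.$$
We claim that $T_1(F_{\rm Sob})\gtrsim1/\log N$, whereas $\tau_1(E)\lesssim N^{-1/3}$.

The Kusmin–Landau inequality [9, Theorem 2.1] bounds $\sum e^{i\phi(n)}$ by $\mathcal O(1/\epsilon)$ on any interval where $\phi'$ is monotone and $\epsilon\le\phi'\le\pi$. It gives $|\sum e_n^2|\lesssim\sqrt N$, so the frame bounds are $N/2+\mathcal O(\sqrt N)$. It also gives $\|g_N-g_n\|\lesssim\sqrt{N/n}$.

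Testing on a unit vector orthogonal to $g_N$ shows that the smallest eigenvalue of $GG^*$ is $\mathcal O(N\log N)$. A corresponding unit eigenvector $b$ satisfies
$$2\|G^*b\|_1\ge\|E^*b\|_1\ge\|E^*b\|^2\gtrsim N.$$
The first claim follows from (2.4). For the second, the Riemann sums $g_{\lfloor L/2\rfloor}/L$ and $g_L/L$ converge to nonzero complex numbers with different arguments in $(0,1)$. Use the dual of $G$ supported on these two columns.

## 5. Mean squared error with Sobolev duals

In this section $d$ is fixed, and implicit constants may also depend on $d$.

The white noise assumption models the states as independent centered variables of variance $\sigma^2$. It predicts mean squared error $\sigma^2\|F\|_{r,\mathcal F}^2$, which the Sobolev dual minimizes [4, Theorem 6.2]. By (2.3), the predicted minimum is $\mathcal O(1/N)$ for all unit-norm tight frames. We show that the true mean squared error of the Sobolev dual need not tend to zero.

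For $1\le L\le J$, let $R(J,L)$ consist, for each $i=1,\dots,d$, of the block $P_Lb_i$ followed by $J-L$ copies of $P_1b_i$. This is a signed repetition frame with $N=2^rJd$. Keeping one column of $G$ from each block $P_Lb_i$ gives
$$\tau_r(R(J,L))\lesssim L^{-r}.\tag{5.1}$$

**Theorem 5.1.** *Use a fixed greedy scheme on the frames $R(J,L)$, with $L=\lfloor J^{1/(2r+1)}\rfloor$. Then*
$$\sup_{\|x\|\le\eta}\|x-F_Wq(x)\|\lesssim\delta N^{-r/(2r+1)},$$
*whereas, for almost every $x$ with $\|x\|\le\eta$,*
$$\liminf_{J\to\infty}\|x-F_{\rm Sob}q(x)\|>0.$$
*In particular, the mean squared error of $F_{\rm Sob}$ has positive lower limit for every absolutely continuous probability measure on this ball.*

*Proof.* The first assertion follows from (5.1) and Proposition 3.2(i).

We have $GG^*=\gamma I$, where $\gamma=\|B_L\|^2+(J-L)\|B_1\|^2\lesssim J$. Let $\beta_1,\dots,\beta_{2^r}$ be the entries of $B_1$. Let $\psi(s)$ be the representative of $s$ modulo $\delta$ in $[-\delta/2,\delta/2)$, and define
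$$\phi(s)=\sum_{n=1}^{2^r}\beta_n\psi(\beta_ns-\theta_n).$$
This function is piecewise affine with slope $\|B_1\|^2>0$, so its zero set is countable.

Put $s=\langle x,b_1\rangle$. Exclude the zeros of $\phi$, and the countably many $s$ for which $\beta_ns-\theta_n\in\delta/2+\delta\mathbb Z$ for some $n$ with $\beta_n\ne0$.

Every block starts just after a multiple of $2^r$. By (2.5), each of the $J-L$ copies of $P_1b_1$ contributes $\phi(s)$ to $\langle Gu,b_1\rangle$. The block $P_Lb_1$ contributes $\mathcal O(\delta L^{r+1})=o(J)$. Therefore
$$\langle x-F_{\rm Sob}q(x),b_1\rangle=\frac{(J-L)\phi(s)+o(J)}{\gamma},$$
whose absolute value has positive lower limit. The last assertion follows from Fatou's lemma. $\square$

The exponent in Theorem 5.1 cannot be increased. Suppose that some decoder for the greedy scheme has uniform error $o(N^{-r/(2r+1)})$ on a sequence of unit-norm tight frames. Proposition 3.3 gives $\tau_r(E)=o(N^{-r/(2r+1)})$, and (4.1) then gives $T_r(F_{\rm Sob})\to0$.

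One might still hope for a dual that is nearly optimal both in the worst case and under white noise. Define
$$\ell(F)=\max\Big\{\frac{T_r(F)}{\tau_r(E)},\ \frac{\|F\|_{r,\mathcal F}}{\|F_{\rm Sob}\|_{r,\mathcal F}}\Big\}.$$

**Theorem 5.2.** *Every unit-norm tight frame has a dual with $\ell(F)\lesssim N^{r/(4r+1)}$. Whenever $2^rd$ divides $N$, there is a signed repetition frame all of whose duals satisfy $\ell(F)\gtrsim N^{r/(4r+1)}$.*

*Proof.* Write $\tau=\tau_r(E)$ and $\nu=\|F_{\rm Sob}\|_{r,\mathcal F}$. By (2.1) and (2.3),
$$\ell(F_{\rm Sob})\lesssim\min\{1,\sqrt N\nu\}/\tau.$$
The dual $F'$ of Lemma 4.2 has $\|F'\|_{r,\mathcal F}\ge\nu$, so
$$\ell(F')\le2^{r+1}\|F'\|_{r,\mathcal F}/\nu\lesssim\tau^{1+1/(2r)}/\nu.$$
Let $\ell_0$ be the smaller of these two losses. Then $\tau\lesssim1/\ell_0$, and
$$\ell_0^2\lesssim\sqrt N\,\tau^{1/(2r)}\lesssim\sqrt N\,\ell_0^{-1/(2r)}.$$
This proves the upper bound.

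For the lower bound, take $R(J,L)$ with $L=\lfloor J^{1/(4r+1)}\rfloor$. Here $\tau\lesssim L^{-r}$ and $\nu\lesssim J^{-1/2}$. Split $G^*b_1$ into its part on the block $P_Lb_1$ and the remainder. For any dual,
$$1=\|HG^*b_1\|\le\|H\|_{op}\|B_L\|+t(H)\|B_1\|_\infty\lesssim\ell(F)\big(J^{-1/2}L^{r+1/2}+L^{-r}\big)\lesssim\ell(F)L^{-r}.$$
Hence $\ell(F)\gtrsim L^r\asymp N^{r/(4r+1)}$. $\square$

## 6. Computing nearly optimal dual frames

We now show that the constant in Proposition 3.2(i) is the limit for efficient constructions. Both $d$ and $N$ are part of the input, and all matrices are rational.

**Theorem 6.1.** *Fix $r\ge1$ and $\kappa\ge1$. Consider the problem of finding a dual $F$ of a given frame $E$ with $T_r(F)\le\kappa\,\tau_r(E)$.*

(i) *If $\kappa>\sqrt{\pi/2}$, the problem can be solved in polynomial time.*

(ii) *If $\kappa<\sqrt{\pi/2}$, it cannot be solved in deterministic polynomial time, even for signed repetition frames, unless* P = NP.

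We use two published results.

**(A)** (Nesterov [15].) Given $H$, one can compute a number in $[t(H),2t(H)]$ in polynomial time.

**(B)** (Briët, Regev and Saket [6], in the form of [3, Theorem 3.1 and Section 3.1].) For each $\epsilon>0$, there is a polynomial time map from Boolean formulas to orthogonal projection matrices $A$ with the following properties, where $n$ is the size of $A$. If the formula is satisfiable, then $Af=f$ for some $f\in\{\pm1\}^n$. Otherwise $t(A)\le(\sqrt{2/\pi}+\epsilon)\sqrt n$.

In [3] the bound is stated for the normalized $L^2\to L^1$ norm, which equals $t(A)/\sqrt n$ by duality. Replacing $A$ by
$$\frac12\begin{bmatrix}A&-A\\-A&A\end{bmatrix}$$
doubles $n$, multiplies $t(A)$ by $\sqrt2$, and preserves these properties. We may therefore also assume that $A\mathbf 1=0$, where $\mathbf 1$ is the all-ones vector.

The proof of (ii) uses a good dual to discard one formula from a list. Such pruning is standard in the theory of selective sets, cf. [17].

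*Proof of Theorem 6.1.* (i) Definition 3.1 asks for the maximum of a concave function on a simplex. Uniform weights show that $\mu\ge2^{-p}$, with $p$ polynomial in the input length. The ellipsoid method [10] therefore finds rational weights with any fixed relative accuracy in polynomial time. The proof of Proposition 3.2(i) applies to these weights.

(ii) Suppose that such an algorithm exists. Choose $\epsilon$, the reciprocal of an integer, so small that
$$\kappa'\big(\sqrt{2/\pi}+2\epsilon\big)\le1-\epsilon,\qquad\text{where }\kappa'=\kappa\frac{1+\epsilon}{1-\epsilon}.$$
Fix an integer $k>4\epsilon^{-4}$.

*Step 1: a selection procedure.* Given formulas $\varphi_1,\dots,\varphi_k$, apply (B) to each disjunction $\bigvee_{i\ne j}\varphi_i$. Call the resulting projection $A_j$, and its size $n_j$. Put $d=n_1\cdots n_k$, which is polynomial in the input length because $k$ is fixed. On $\mathbb R^d=\bigotimes_j\mathbb R^{n_j}$, let $\mathbf A_j$ act by $A_j$ on the $j$th factor. Form
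$$G_0=\big[\,I\quad\epsilon^{-1}(I-\mathbf A_1)\quad\cdots\quad\epsilon^{-1}(I-\mathbf A_k)\,\big].$$

The entries of $G_0$ are bounded by $\epsilon^{-1}$. By Lemma A.1 in the Appendix, the assumed algorithm produces a dual $H=[H_0\ H_1\ \cdots\ H_k]$ of $G_0$ with $t(H)\le\kappa'\tau_0(G_0)$. Using (A), select $j\in\{1,\dots,k\}$ with
$$t(H_j)\le2\min_{1\le i\le k}t(H_i).$$

Choose a maximizing vector for each $t(H_i)$, and concatenate these vectors with independent random signs. Averaging the squared norm of the image under $H$ gives $\sum_it(H_i)^2\le t(H)^2$. Hence
$$t(H_j)\le2t(H)/\sqrt k.\tag{6.1}$$

*Step 2: the selected formula is never the only satisfiable one.* Suppose that $\varphi_s$ is the only satisfiable formula in the list. Then $A_s$ is in the unsatisfiable case of (B), and every other $A_i$ is in the satisfiable case.

After a permutation of coordinates, $\mathbf A_s$ is a direct sum of $d/n_s$ copies of $A_s$. Thus $t(\mathbf A_s)\le(\sqrt{2/\pi}+\epsilon)\sqrt d$. The matrix with $\mathbf A_s$ in block $0$, $\epsilon I$ in block $s$, and zeros elsewhere is a dual of $G_0$. It follows that
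$$\tau_0(G_0)\le\big(\sqrt{2/\pi}+2\epsilon\big)\sqrt d,\qquad t(H)\le(1-\epsilon)\sqrt d.\tag{6.2}$$

For $i\ne s$, choose a sign vector $f_i$ fixed by $A_i$, and put $f_s=\mathbf 1$. The sign vector $f=f_1\otimes\dots\otimes f_k$ satisfies $\mathbf A_if=f$ for $i\ne s$, and $\mathbf A_sf=0$. Consequently
$$f=HG_0^*f=H_0f+\epsilon^{-1}H_sf.$$
Since $\|f\|=\sqrt d$ and $\|H_0f\|\le t(H)$, (6.2) implies $t(H_s)\ge\epsilon^2\sqrt d$. But (6.1) and (6.2) give $t(H_j)<\epsilon^2\sqrt d$. So $j\ne s$.

*Step 3: deciding satisfiability.* By Step 2, deleting the selected formula never changes whether a list contains a satisfiable formula.

Start with a list consisting of one formula. For each variable in turn, replace every member by its two restrictions. While the list has at least $k$ members, apply Step 1 to any $k$ of them and delete the selected one. The list never exceeds $2k$ members. After all variables have been assigned, evaluate the remaining members. This decides satisfiability in polynomial time. $\square$

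## Appendix

The following lemma transfers the optimization problem for a general matrix to a signed repetition frame.

**Lemma A.1.** *Fix integers $r,R\ge1$ and a rational $\epsilon\in(0,1)$. Let $G_0$ be a rational $d\times p$ matrix with entries in $[-R,R]$ whose first $d$ columns form the identity. In polynomial time one can construct a signed repetition frame $E$ and a matrix $U$ with the following property. For every dual $F$ of $E$, the matrix $F(D^*)^rU$ is a dual of $G_0$, and*
$$\frac{t(F(D^*)^rU)}{\tau_0(G_0)}\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{T_r(F)}{\tau_r(E)}.$$

*Proof.* Set
$$h=\lceil(d+1)/\epsilon\rceil,\qquad m=2d(hR+1),\qquad L=2^{r+1}m^2,\qquad\beta=\frac hm\|B_{Lm}\|_\infty.$$
By (4.5),
$$\beta/h\ge2c_rm^{r+1}L^{r-1}.\tag{A.1}$$

(i) We construct one block for each column $a$ of $G_0$. Choose $a'\in(2\mathbb Z)^d$ with $\|a'-ha\|_\infty\le1$. The number $\|a'\|_1$ is even and at most $m$. Adding canceling pairs if necessary, write
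$$a'=v_0+\dots+v_{m-1},\qquad v_j\in\{\pm b_1,\dots,\pm b_d\}.$$
Let $V(z)=\sum_jv_jz^j$. The block is the coefficient sequence of $V(z)P_L(z^m)$. It consists of $2^rLm$ signed basis vectors, and its polynomial is divisible by $(1-z)^r$.

(ii) We compute its $r$-fold sums. Write
$$V(z)=\frac{a'}m[m]+(1-z)Y(z).$$
The coefficients of $Y$ are partial sums of the vectors $v_j-a'/m$. There are fewer than $m$ of them, and each has $\ell^1$ norm at most $2m$. Since $[m]\,P_L(z^m)=P_{Lm}(z)$,
$$\frac{V(z)P_L(z^m)}{(1-z)^r}=\frac{a'}mB_{Lm}(z)+Y(z)[m]^{r-1}C_L(z^m),\tag{A.2}$$
where
$$C_L=(1-z)B_L=(1-z^L)\prod_{i=0}^{r-1}[2^iL].$$

The coefficients of $\prod_{i=0}^{r-1}[2^iL]$ lie in $[0,c_rL^{r-1}]$, so $\|C_L\|_\infty\le c_rL^{r-1}$. Each coefficient of the second term of (A.2) therefore has $\ell^1$ norm at most
$$2m^2\cdot m^{r-1}\cdot c_rL^{r-1}\le\beta/h.$$
Also, $\|a'/h-a\|_1\le d/h$. On this block we thus have
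$$g_n=\beta(s_na+y_n),\qquad0\le s_n\le1,\qquad\|y_n\|_1\le\epsilon.\tag{A.3}$$
Here $s_n$ is the corresponding entry of $B_{Lm}/\|B_{Lm}\|_\infty$, so $s_n=1$ for at least one $n$.

(iii) Concatenate these $p$ blocks. Up to sign, each $b_i$ occurs a multiple of $2^r$ times. Append blocks $P_1b_i$ until all the counts equal the largest one. On the appended blocks $\|g_n\|_1\le c_r$, so (A.1) shows that (A.3) holds there with $s_n=0$. The result is a signed repetition frame $E$ of polynomial size $N\le2^rLmpd$.

(iv) Let $S$ be the $N\times p$ matrix whose $n$th row is the sum of $s_n$ in the position of the relevant column $a$ and $y_n$ in the first $d$ positions. Then $G^*=\beta SG_0^*$, and $S$ has norm at most $1+\epsilon$ on $\ell^\infty$. Put $U=\beta S$. If $H=F(D^*)^r$ is dual to $G$, then $HU$ is dual to $G_0$, and
$$t(HU)\le\beta(1+\epsilon)T_r(F).\tag{A.4}$$

Conversely, let the $p\times N$ matrix $\Theta$ select one index with $s_n=1$ from each of the $p$ original blocks. Then $\Theta S-I$ has norm at most $\epsilon$ on $\ell^\infty$. For every dual $H_0$ of $G_0$, the matrix $\beta^{-1}H_0(\Theta S)^{-1}\Theta$ is a dual of $G$. Hence
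$$\tau_0(G_0)\ge\beta(1-\epsilon)\tau_r(E).$$
Together with (A.4), this proves the lemma. $\square$

## References

1. H. Akçay and H. Hjalmarsson, *The least-squares identification of FIR systems subject to worst-case noise*, Systems Control Lett. **23** (1994), 329–338.
2. J.J. Benedetto, A.M. Powell, and Ö. Yılmaz, *Sigma-delta ($\Sigma\Delta$) quantization and finite frames*, IEEE Trans. Inform. Theory **52** (2006), 1990–2005.
3. V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Inapproximability of matrix $p\to q$ norms*, arXiv:1802.07425.
4. J. Blum, M. Lammers, A.M. Powell, and Ö. Yılmaz, *Sobolev duals in frame theory and Sigma-Delta quantization*, J. Fourier Anal. Appl. **16** (2010), 365–381. Statements are cited from the authors' manuscript; the journal version and any later corrections were not consulted.
5. B.G. Bodmann and V.I. Paulsen, *Frame paths and error bounds for sigma-delta quantization*, Appl. Comput. Harmon. Anal. **22** (2007), 176–197.
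6. J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput. **13** (2017), article 15.
7. E. Chou and C.S. Güntürk, *Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements*, Constr. Approx. **44** (2016), 1–22.
8. I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order*, Ann. of Math. **158** (2003), 679–710.
9. S.W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.
10. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
11. C.S. Güntürk, M. Lammers, A.M. Powell, R. Saab, and Ö. Yılmaz, *Sobolev duals for random frames and $\Sigma\Delta$ quantization of compressed sensing measurements*, Found. Comput. Math. **13** (2013), 1–36.
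12. M. Iwen and R. Saab, *Near-optimal encoding for sigma-delta quantization of finite frame expansions*, J. Fourier Anal. Appl. **19** (2013), 1255–1273.
13. A. Juditsky and A. Nemirovski, *Near-optimality of linear recovery from indirect observations*, Math. Stat. Learn. **1** (2018), 171–225.
14. F. Krahmer, R. Saab, and R. Ward, *Root-exponential accuracy for coarse quantization of finite frame expansions*, IEEE Trans. Inform. Theory **58** (2012), 1069–1079.
15. Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. **9** (1998), 141–160.
16. F. Pukelsheim, *Optimal Design of Experiments*, Wiley, 1993.
17. A.L. Selman, *P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP*, Math. Systems Theory **13** (1979), 55–65.
18. N.T. Thao and M. Vetterli, *Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis*, IEEE Trans. Inform. Theory **42** (1996), 469–479.
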